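# Temporal Difference-Like Methods Lose Exactly Half the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy methods that solve a projected Bellman equation can fail even when the value function is a linear combination of the features. Part of this failure is unavoidable, because for some features no estimator works. We determine the part that is due to the projection. Suppose that some estimator, of any kind, learns with $k$ given features from polynomially many transitions at discount $\theta$. We prove that polynomially many fixed test functions then give a well-conditioned projected Bellman equation, in every environment, at every discount below $\theta^2$. The exponent is sharp, even if the tests are replaced by arbitrary fixed statistics of a transition. More generally, when the tests may be chosen in $r$ adaptive stages, the sharp threshold is $\theta^{1+1/r}$, which is the fraction $r/(r+1)$ of the learnable horizon. Between this threshold and $\theta$, the worst-case cost is $k^{\Theta(\log k)}$. For $TD(\lambda)$ equations with fixed tests, the critical trace parameter is $1/(1+\gamma)$. Below the threshold we also treat approximately representable value functions, with an approximation factor that does not depend on $k$.

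## 1 Introduction

Many reinforcement learning (RL) algorithms with linear function approximation look for a value function whose Bellman residual is orthogonal to a space of test functions. The $TD(\lambda)$ algorithm uses the features as tests and converges on-policy [TVR97]. Gradient methods reach the same solution off-policy, provided that it is unique [SMP+09]. Other tests give oblique projections [Sch10], generalized projected Bellman errors [PWW22, ZW22] and kernel losses [FLL19].

Hutter, Yang-Zhao and Majeed call such methods *natural algorithms* and link their convergence to the features having flat extrema [HYM19]. Their construction of non-uniqueness fixes the tests and lets the discount tend to one. They observe that a smaller discount should tolerate less flat features, and they ask about approximate value functions. Perdomo et al. later showed that when the TD system is singular, a broad class of estimators based on low-order feature moments fails with it [PKBK22]. For certain features, every estimator needs exponentially or infinitely many samples [WFK21, AJX20, Zan21].

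The known positive results add assumptions. Some restrict how the dynamics relate to the data [XJ21, AHKJ26]. Others assume a simulator and a few states whose features cover the rest by interpolation or limited extrapolation [TVR96, ZLKB19, SS20]. To our knowledge, no earlier result compares the best natural algorithm with the best estimator on the *same, arbitrary* features. Thus it has been unclear whether the failures of natural algorithms should be blamed on the features or on the method.

We make this comparison and find a sharp answer. We also allow a natural algorithm to revise its tests after seeing estimates of earlier equations. Each choice of tests is a *stage*, so a fixed projection has one stage.

**Theorem 5.1 (informal).** *If any estimator learns with the given features from polynomially many transitions at discount $\theta$, then an $r$-stage natural algorithm of polynomial size learns at every discount below $\theta^{1+1/r}$. For every $\theta$ and $r$, this statement fails at every discount above $\theta^{1+1/r}$.*

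Measure the horizon of a discount $\gamma$ by $1/\ln(1/\gamma)$, which is about $1/(1-\gamma)$. In the worst case, a fixed projection then retains exactly one half of the learnable horizon, two stages retain two thirds, and three retain three quarters. Up to this factor, any polynomially learnable features can be used with a projected Bellman equation.

Sections 2 and 3 set up the problem and the class of algorithms. Section 4 describes the example behind the exponent two. Section 5 states the results, Section 6 introduces the tools and the algorithm, and Section 7 explains the proof. Appendices A and B contain the complete proofs.

## 2 Background and Notation

### 2.1 Off-Policy Prediction

The state space $\mathcal S$ is a compact metric space, possibly finite. An *environment* specifies, for each state $s$, the joint law of a reward $\rho\in[-1,1]$ and a successor $s'$ under the policy being evaluated. Write $R(s)=\mathbb E[\rho\mid s]$ and $Pf(s)=\mathbb E[f(s')\mid s]$. At discount $\gamma\in(0,1)$, the value function is the bounded solution of $V=R+\gamma PV$. It satisfies $\|V\|_\infty\le H:=1/(1-\gamma)$.

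A *transition* is a triple $(s,\rho,s')$ with $s$ drawn from a fixed distribution $\mu$, which need not be stationary for $P$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$.

### 2.2 Linear Function Approximation

Let $F$ be the span of $k$ linearly independent continuous features. We assume throughout that $F$ contains the constants. A *problem* is a triple $(\mathcal S,\mu,F)$. For $\varphi\in F$, let $\operatorname{osc}\varphi=\max\varphi-\min\varphi$.

**Definition 2.1 (Learnability).** A problem is *$n$-learnable at discount $\theta$* if some estimator has the following property. In every environment whose $\theta$-discounted value function $V$ lies in $F$, it maps $n$ independent transitions to a function $\hat V$ with $\|\hat V-V\|_\infty<1/2$ with probability at least $2/3$.

The estimator may know the problem, use randomness and perform unlimited computation. We will reach it through a quantitative version of the flat extrema of [HYM19].

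**Definition 2.2 (Flatness).** A problem is *$(\theta,\delta)$-flat* if for every $\varphi\in F$ there is a number $a$ such that
$$\mu[\varphi\le a]\ge\delta\qquad\text{and}\qquad\mu[\varphi\ge a+\theta\operatorname{osc}\varphi]\ge\delta .$$

For $\theta=1$, this says that both extrema are attained on sets of measure at least $\delta$.

### 2.3 The $TD(\lambda)$ Operator

For $\lambda\in[0,1)$, define
$$G=\frac{(1-\lambda)\gamma}{1-\lambda\gamma},\qquad \tilde P=(1-\lambda\gamma)\sum_{j\ge0}(\lambda\gamma)^jP^{j+1},\qquad R^{(\lambda)}=\sum_{j\ge0}(\lambda\gamma P)^jR .$$
Then $\tilde P$ is a Markov operator, and $(I-\lambda\gamma P)V=R+(1-\lambda)\gamma PV$ gives
$$V=R^{(\lambda)}+G\tilde PV. \tag{1}$$
When $\lambda=0$ we have $G=\gamma$, $\tilde P=P$ and $R^{(\lambda)}=R$. When $\lambda>0$, estimating (1) requires multi-step data.

## 3 Projected Equation Methods

### 3.1 Tests

A *test* is a function $\psi\in L^2(\mu)$. It defines two linear functionals on $F$ and a number:
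$$A_\psi(\varphi)=\langle\psi,\varphi\rangle_\mu,\qquad B_\psi(\varphi)=\langle\psi,\tilde P\varphi\rangle_\mu,\qquad b_\psi=\langle\psi,R^{(\lambda)}\rangle_\mu .$$
If $V\in F$, then (1) implies
$$A_\psi(V)-GB_\psi(V)=b_\psi. \tag{2}$$
For a list of tests, (2) is the characteristic linear system of [HYM19]. As in that work, there may be more tests than features. If $\Pi$ is the orthogonal projection onto the span of the tests, the *projected Bellman error* is
$$\operatorname{PBE}(\varphi)=\big\|\Pi\big(\varphi-G\tilde P\varphi-R^{(\lambda)}\big)\big\|_\mu .$$

### 3.2 Natural Algorithms in Stages

The cost of using (2) depends on the number of equations and on the accuracy to which they must be known. We bound both by one parameter.

**Definition 3.1 (Natural Algorithms).** An *$r$-stage natural algorithm of size $N$* knows the problem, $\gamma$ and $\lambda$. In each of $r$ stages it chooses at most $N$ tests, possibly at random and depending on earlier answers. For each test $\psi$ it receives a linear functional $\hat B_\psi$ and a number $\hat b_\psi$ with
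$$|\hat B_\psi(\varphi)-B_\psi(\varphi)|\le\frac{\|\psi\|_\mu\|\varphi\|_\infty}{N}\quad(\varphi\in F),\qquad|\hat b_\psi-b_\psi|\le\frac{\|\psi\|_\mu}{N}. \tag{3}$$
It then outputs $\hat V$. It *succeeds* if $\|\hat V-V\|_\infty<1/2$ with probability at least $2/3$, for every environment with $V\in F$ and every way of answering that obeys (3).

Sample averages over polynomially many observations obey (3) with high probability. The algorithm may weight, regularize or otherwise process the equations as it likes. As in the statistical query model [Kea98], it may rely on the answers only as estimates of expectations. Some restriction of this kind is needed, since exact sample averages could be used to encode the raw data.

The data distribution is the same in every stage. Stages therefore differ from the rounds of adaptive data collection studied in [JPR24].

## 4 A Counter-Example to Fixed Tests

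We first describe informally why fixed tests can lose a second factor of $\theta$. Let $\lambda=0$ and $D=\lfloor\log_2d\rfloor$. Besides the constant, each state has a feature vector $\phi(s)\in\mathbb R^d$ of one of three kinds. Consider the function $v\cdot\phi$ for an unknown $v\in\{\pm1\}^d$.

| States | Feature vectors | Total mass | Largest value of $v\cdot\phi$ |
|---|---|---|---|
| unit | $\pm\theta e_i$ | about $1/2$ | $\theta$ |
| sparse | $D$ entries $\pm1/D$, the rest zero | about $1/2$ | $1$ |
| dense | all entries $\pm1/(\theta d)$ | $2^{-d}$ | $1/\theta$ |

By sending a state to suitable dense states, an environment can give it any value up to $\gamma/\theta$ without paying it a reward.

A fraction $2^{-D}\ge1/d$ of the sparse states agree with $v$ in all their signs and have value $1$. If $\gamma<\theta$, these states must receive a reward, and a sample of polynomial size will contain them.

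Which states these are depends on $v$, and a short list of tests chosen in advance cannot single them out. The largest value that such tests can isolate is $\theta$, on the unit states. The environment can account for that value without rewards once $\gamma/\theta>\theta$, that is, once $\gamma>\theta^2$.

## 5 Main Results

Throughout, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\theta,\gamma,\lambda$ and $r$, but not on the problem.

**Theorem 5.1 (The Horizon Law).** *Fix $\theta,\gamma\in(0,1)$, $\lambda\in[0,1)$ and an integer $r\ge1$.*

1. *If $G<\theta^{1+1/r}$, then every problem that is $n$-learnable at discount $\theta$ has a successful $r$-stage natural algorithm of size $O((kn\log 2n)^2)$.*
2. *If $G>\theta^{1+1/r}$, there are problems with arbitrarily large $k$ that are $k^{O(1)}$-learnable at discount $\theta$, and on which every successful $r$-stage natural algorithm has size $k^{\Omega(\log k)}$. Their state spaces are finite and $\mu$ has full support.*
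3. *If $G<\theta$, then every problem that is $n$-learnable at discount $\theta$ has a successful one-stage natural algorithm of size $(2k)^{O(\log 2n)}$.*

For polynomially learnable problems, the worst-case size thus jumps from polynomial to $k^{\Theta(\log k)}$ as $G$ crosses $\theta^{1+1/r}$.

The first part follows from an explicit bound that does not require $V\in F$. For $G<\theta^{1+1/r}$, put
$$K=\frac{3r}{\theta\,\big(\theta-(G/\theta)^r\big)\,(1-G)} .$$

**Theorem 5.2 (Approximate Value Functions).** *Let a problem be $n$-learnable at discount $\theta$, and let $G<\theta^{1+1/r}$. There is $M=O(kn\log 2n)$ such that, for each $N>M^2$, some $r$-stage natural algorithm of size $N$ satisfies*
$$\|\hat V-V\|_\infty\le10K\Big(\min_{\varphi\in F}\|\varphi-V\|_\infty+\frac{4H\sqrt n}{N}\Big)$$
*in every environment.*

Taking $\theta=\gamma$ in Theorem 5.1 shows how long a trace is needed to recover the lost horizon.

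**Corollary 5.3 (The Critical Trace Parameter).** *Let*
$$\lambda_r=\frac{1-\gamma^{1/r}}{1-\gamma^{1+1/r}},\qquad\text{so that}\qquad\lambda_1=\frac1{1+\gamma}.$$
*If $\lambda>\lambda_r$, then $r$-stage natural algorithms of polynomial size succeed on all problems that are polynomially learnable at discount $\gamma$. If $\lambda<\lambda_r$, they do not.*

Indeed, $G$ is strictly decreasing in $\lambda$ and equals $\gamma^{1+1/r}$ at $\lambda_r$.

### 5.1 A Projection Perspective

For one stage, the threshold can be expressed through the projected Bellman error alone, without Definition 3.1.

**Theorem 5.4 (Conditioning of Fixed Projections).**

1. *If a problem is $n$-learnable at discount $\theta$ and $G<\theta^2$, there are $O((kn\log2n)^2)$ fixed tests such that, in every environment with $V\in F$,*
$$\|\varphi-V\|_\infty\le\frac{12\sqrt n}{(\theta^2-G)(1-G)}\operatorname{PBE}(\varphi)\qquad\text{for all }\varphi\in F.$$
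2. *Let $G>\theta^2$, and take a problem from Theorem 5.1(2) with $r=1$. For any finite family of tests there is an environment with $V\in F$, $\|V\|_\infty=1/2$ and*
$$\sum_ib_{\psi_i}^2\le k^{-\Omega(\log k)}\sum_i\|\psi_i\|_\mu^2 .$$

The first part rules out non-uniqueness: $V$ is the only solution of (2). In the second part, orthonormal tests make the left side equal to $\operatorname{PBE}(0)^2$, so the zero function nearly solves the equations although it is wrong by $1/2$. Expanding a positive semidefinite kernel in its eigenfunctions gives the same conclusion for every fixed bounded kernel loss.

Nonlinear statistics do not move the one-stage threshold.

**Theorem 5.5 (Arbitrary Fixed Statistics).** *Let $\lambda=0$ and $\gamma>\theta^2$. Consider a method that chooses $N$ functions $f_i(s,\rho,s')\in[-1,1]$ in advance and receives their expectations with errors at most $1/N$. To succeed on the problems of Theorem 5.1(2) with $r=1$, it needs $N\ge k^{\Omega(\log k)}$.*

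## 6 Framework of Analysis

The only information that we extract from an arbitrary estimator is flatness. The next lemma uses the device, found in [HYM19, AJX20, Zan21], of choosing transitions that cancel a direction in feature space.

**Lemma 6.1 (Learnability Forces Flatness).** *A problem that is $n$-learnable at discount $\theta$ is $(\theta,1/(8n))$-flat.*

**Definition 6.2 (Averages and Contrasts).** An *average* is a functional on $F$ given by integration against a probability measure on $\mathcal S$. A *contrast* is a linear functional $\ell$ on $F$ with $|\ell(\varphi)|\le\operatorname{osc}\varphi$ for all $\varphi\in F$.

Averages and contrasts form compact convex sets, and the difference of two averages is a contrast. Flatness has two consequences, each of which loses one factor of $\theta$.

**Lemma 6.3 (Anchors and Imitation).** *Let a problem be $(\theta,\delta)$-flat with $\delta\le1/2$.*

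1. *There are $M=O((k/\delta)\log(1/\delta))$ states $s_1,\dots,s_M$, called anchors, with*
$$\max_{i,j}\big(\varphi(s_i)-\varphi(s_j)\big)\ge\theta\operatorname{osc}\varphi\qquad(\varphi\in F). \tag{4}$$
2. *For every contrast $\ell$ there are probability densities $p^+,p^-\le1/\delta$ with respect to $\mu$ such that $\psi=p^+-p^-$ satisfies $A_\psi=\theta\ell$. Moreover, $\|\psi\|_\mu\le\sqrt{2/\delta}$, and $B_\psi$ is a contrast in every environment.*

We say that such a test $\psi$ *imitates* $\ell$.

**Definition 6.4 (The Chain Algorithm).** For each ordered pair of anchors, start a chain with $\ell_0(\varphi)=\varphi(s_i)-\varphi(s_j)$. In stage $t=1,\dots,r$, choose for each chain a test $\psi_t$ that imitates $\ell_{t-1}$. Let $\ell_t$ be a contrast nearest to $\hat B_{\psi_t}$, and record the equation
$$\theta\ell_{t-1}(\varphi)-G\ell_t(\varphi)=\hat b_{\psi_t}.$$
In the first stage also use the constant test $\mathbf 1$. Let $\alpha=A_{\mathbf 1}$, let $\alpha'$ be an average nearest to $\hat B_{\mathbf 1}$, and record $\alpha(\varphi)-G\alpha'(\varphi)=\hat b_{\mathbf 1}$. Distances are taken in the norm dual to $\|\cdot\|_\infty$. Output a $\hat V\in F$ that minimizes the largest absolute residual of the recorded equations.

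Recursive reweighting to match successor features is used for off-policy evaluation by Li and Jiang [LJ26], and it is related to the feature dynamics of [AHKJ26]. Here flatness fixes the loss per reweighting, which turns out to give the optimal dependence on $r$.

The algorithm can be run on samples without knowing $\mu$. This also gives a converse to Lemma 6.1 at every discount below $\theta$.

**Proposition 6.5 (Implementation from Samples).** *Let $\lambda=0$ and $\gamma<\theta^{1+1/r}$, and let the problem be $(\theta,\delta)$-flat. If $V\in F$, a version of the chain algorithm attains error below $\varepsilon$ with probability at least $2/3$ from $\operatorname{poly}(k,1/\delta,1/\varepsilon)$ transitions. It evaluates the features only at sampled states and solves polynomially many linear programs of polynomial size.*

## 7 Theorem 5.1 Proof Idea

Suppose that the answers are exact and that $e$ is the difference of two solutions. Along each chain, $\theta\ell_{t-1}(e)=G\ell_t(e)$, so the contrast of $e$ grows by the factor $\theta/G$ in each stage. By (4), some chain starts at $\theta\operatorname{osc}e$ or higher. No contrast exceeds $\operatorname{osc}e$. A non-constant $e$ is therefore impossible when $\theta(\theta/G)^r>1$, which is the condition $G<\theta^{1+1/r}$.

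For the lower bound we build features on which no algorithm can climb faster. They are tensor products of $r$ copies of the example in Section 4, and the value function is determined by $v^1\otimes\dots\otimes v^r$ for hidden sign vectors $v^t$. We split the contribution $m_t$ of the $t$-th factor as $g_t+h_t$. On sparse factors, $g_t$ is uniformly small, while $h_t$ is nearly orthogonal to any test chosen without knowing $v^t$. We then use the identity
$$m_1\cdots m_r=\sum_{t=1}^rh_1\cdots h_{t-1}\,g_t\,m_{t+1}\cdots m_r\;+\;h_1\cdots h_r. \tag{5}$$
The transitions account for the sum, and the reward for the last product. The $t$-th summand can reveal $v^t$, but it stays invisible until $v^1,\dots,v^{t-1}$ are known. Each stage thus uncovers at most one new vector, and the reward remains invisible for all $r$ stages.

## 8 Conclusion

Whatever can be learned from polynomially many off-policy transitions can be learned by a fixed projected Bellman equation of polynomial size at any horizon less than half as long. With $r$ stages the fraction becomes $r/(r+1)$, and none of these fractions can be improved. Where the features are flat enough for any method to work, suitable tests can be built from the data by linear programming.

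We have not settled the boundary case $G=\theta^{1+1/r}$. Our lower bound for several stages concerns equations of the form (2), and only the one-stage bound extends to arbitrary statistics. It would be interesting to find the thresholds for several stages of nonlinear statistics, and for control.

## Appendix A. Supporting Results

The first lemma is the chain argument with errors.

**Lemma A.1.** *Let $G<\theta^{1+1/r}$ and let the anchors satisfy (4). For each pair of anchors, let $\ell_0$ be as in Definition 6.4 and let $\ell_1,\dots,\ell_r$ be contrasts. Let $\alpha,\alpha'$ be averages. If $e\in F$ satisfies*
$$|\theta\ell_{t-1}(e)-G\ell_t(e)|\le\beta\ \text{ for all chains and all }t,\qquad|\alpha(e)-G\alpha'(e)|\le\beta,$$
*then $\|e\|_\infty\le K\beta$.*

*Proof.* We have $|\ell_{t-1}(e)|\le(G/\theta)|\ell_t(e)|+\beta/\theta$ and $G<\theta$. Iterating along a chain with $\ell_0(e)\ge\theta\operatorname{osc}e$ gives
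$$\theta\operatorname{osc}e\le(G/\theta)^r\operatorname{osc}e+r\beta/\theta .$$
Hence $\operatorname{osc}e\le(1-G)K\beta/3$. For every $s$, both $\alpha(e)$ and $\alpha'(e)$ are within $\operatorname{osc}e$ of $e(s)$, so
$$(1-G)\|e\|_\infty\le|\alpha(e)-G\alpha'(e)|+2\operatorname{osc}e. \tag{6}$$
Since $(1-G)K/3\ge1$, the right side is at most $(1-G)K\beta$. ∎

The second lemma supplies the splitting $m=g+h$. For a function $h$ on $\{\pm1\}^D$, write $\hat h(S)=\mathbb E[h(z)\prod_{i\in S}z_i]$, with $z$ uniform. We use the following consequence of hypercontractivity [OD14, Theorem 9.22]: every polynomial $p$ of degree at most $q$ on $\{\pm1\}^D$ satisfies $\|p\|_2\le e^q\|p\|_1$.

**Lemma A.2.** *Fix $\varepsilon\in(0,1]$, and let $m(z)=\frac1D\sum_iz_i$ and $q=\lfloor\varepsilon^2D/32\rfloor$. For all large $D$ there is a function $h$ with $\|m-h\|_\infty\le\varepsilon$ and $\hat h(S)=0$ whenever $|S|\le q$.*

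*Proof.* Hoeffding's inequality gives $\Pr[|m|>\varepsilon/2]\le2e^{-\varepsilon^2D/8}$. For $p$ of degree at most $q$ and large $D$, Cauchy–Schwarz yields
$$|\mathbb E[pm]|\le\tfrac\varepsilon2\|p\|_1+\sqrt2\,e^{-\varepsilon^2D/16}\|p\|_2\le\big(\tfrac\varepsilon2+\sqrt2\,e^{-\varepsilon^2D/32}\big)\|p\|_1\le\varepsilon\|p\|_1 .$$
By the Hahn–Banach theorem, there is $g$ with $\|g\|_\infty\le\varepsilon$ and $\mathbb E[pg]=\mathbb E[pm]$ for all such $p$. Take $h=m-g$. ∎

## Appendix B. Omitted Proofs

### Lemma 6.1 Proof

Let $\delta=1/(8n)$. Constants satisfy Definition 2.2, so after an affine change we may assume $\min\varphi=0$ and $\max\varphi=1$. Let $a$ be the least number with $\mu[\varphi\le a]\ge\delta$. Then $\mu[\varphi<a]\le\delta$.

Suppose that $\mu[\varphi\ge a+\theta]<\delta$. With $a'=\min\{a,1-\theta\}$, the function $\varphi$ lies in $[a',a'+\theta]$ outside a set of measure at most $2\delta$. Put $f=\varphi-a'/(1-\theta)$ and $I=[\min f,\max f]$. The interval $I$ has length one and contains zero. Also, $f(s)\in\theta I$ exactly when $\varphi(s)\in[a',a'+\theta]$.

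Send each state $s$ at random to a maximizer or a minimizer of $f$, with probabilities that make $\theta Pf(s)$ the point of $\theta I$ nearest to $f(s)$. The two deterministic rewards $\pm(f-\theta Pf)$ lie in $[-1,1]$ and vanish outside a set of measure at most $2\delta$. Their $\theta$-discounted value functions are $\pm f\in F$, at distance at least one from each other.

The two laws of $n$ transitions have total variation distance at most $2\delta n=1/4$. The success probabilities of any estimator therefore sum to at most $5/4<4/3$, a contradiction. ∎

### Lemma 6.3 Proof

(1) We use the $\varepsilon$-net theorem [HW87, BEHW89]: for any probability measure on $\mathbb R^k$ and $\delta\le1/2$, a random sample of size $O((k/\delta)\log(1/\delta))$ meets every halfspace of measure at least $\delta$ with positive probability. Naszódi uses it in the same way to approximate convex bodies [Nas19]. Apply it to the law of the feature vector. The sampled states meet both sets in Definition 2.2 for every $\varphi$, which gives (4).

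(2) Let $Z$ be the set of functionals $A_{p^+-p^-}$ with $p^\pm$ probability densities bounded by $1/\delta$. It is convex, and it is compact because these densities form a weakly compact subset of $L^2(\mu)$. Given $\varphi$, take $p^\pm$ to be the normalized indicators of the two sets in Definition 2.2. This shows
$$\max_{z\in Z}z(\varphi)\ge\theta\operatorname{osc}\varphi\ge\theta\ell(\varphi).$$
Thus no $\varphi$ separates $\theta\ell$ from $Z$, and $\theta\ell\in Z$. Finally, $\|\psi\|_\mu^2\le\|p^+\|_\mu^2+\|p^-\|_\mu^2\le2/\delta$, and $B_\psi$ is a difference of two averages. ∎

### Theorem 5.2 and Theorem 5.1(1) Proof

By Lemma 6.1 we may run the chain algorithm with $\delta=1/(8n)$. It uses at most $M^2+1$ tests per stage, each with $\|\psi\|_\mu\le4\sqrt n$ and $\int|\psi|\,d\mu\le2$. Put $\tau=4\sqrt n/N$. Since $B_{\psi_t}$ is a contrast, $\ell_t$ is within $2\tau$ of it in the dual norm. Likewise $\alpha'$ is within $2\tau$ of $B_{\mathbf 1}$.

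Let $V^\circ\in F$ be a best approximation of $V$, and let $\eta=\|V^\circ-V\|_\infty$. Then $\eta\le H$ and $\|V^\circ\|_\infty\le2H$. By (1), each test satisfies
$$|A_\psi(V^\circ)-GB_\psi(V^\circ)-b_\psi|=|\langle\psi,(I-G\tilde P)(V^\circ-V)\rangle_\mu|\le4\eta .$$
So $V^\circ$ has residual at most $\zeta=4\eta+5\tau H$ in every recorded equation, and the same is true of the minimizer $\hat V$. Lemma A.1 applies to $\hat V-V^\circ$ with $\beta=2\zeta$ and gives
$$\|\hat V-V\|_\infty\le\eta+2K\zeta\le10K(\eta+\tau H).$$
This is Theorem 5.2. When $\eta=0$, any $N>\max\{M^2,80KH\sqrt n\}$ makes the error less than $1/2$, which proves Theorem 5.1(1). ∎

### Proposition 6.5 Proof

Take independent batches $0,\dots,r$ of $L$ transitions each. By the Vapnik–Chervonenkis theorem, $L=\operatorname{poly}(k,1/\delta)$ suffices for the following event to have probability at least $5/6$: in every batch, all sets $\{\varphi\ge a\}$ with $\varphi\in F$ have empirical measure within $\delta/2$ of their true measure. On this event the start states of batch $0$ satisfy (4). Also, the problem is $(\theta,\delta/2)$-flat when $\mu$ is replaced by the empirical measure of any batch.

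Use the start states of batch $0$ as anchors. In stage $t$, let $(s_i,\rho_i,s_i')_{i\le L}$ be batch $t$. For each chain, find probability vectors $p^\pm$ with entries at most $2/(\delta L)$ such that $\omega=p^+-p^-$ satisfies
$$\sum_i\omega_i\varphi(s_i)=\theta\ell_{t-1}(\varphi)\qquad(\varphi\in F).$$
This is a linear program, feasible on the above event by Lemma 6.3(2). If it is infeasible, output zero. Otherwise set $\ell_t(\varphi)=\sum_i\omega_i\varphi(s_i')$, which is a contrast, and $\hat b=\sum_i\omega_i\rho_i$. For the constant test, use the empirical averages over batch $0$. The final minimization is another linear program.

The residual of $V$ in a chain equation is $\sum_i\omega_i(V(s_i)-\gamma V(s_i')-\rho_i)$. Condition on the earlier batches and on the start states of batch $t$. The weights are then fixed, with $\sum_i\omega_i^2\le4/(\delta L)$. The bracketed terms are independent, have mean zero and are bounded by $2H$. The constant equation is treated in the same way. By Hoeffding's inequality and a union bound over the $rL^2+1$ equations, with probability at least $5/6$ all residuals of $V$ are at most
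$$\zeta=O\Big(H\sqrt{\log(2rL)/(\delta L)}\Big).$$
On both events, Lemma A.1 gives $\|\hat V-V\|_\infty\le2K\zeta$. This is below $\varepsilon$ for a polynomial $L$. ∎

### Theorem 5.1(2) Proof

Choose $\vartheta\in(\theta,1)$ with $\vartheta^{1+1/r}<G$, and then $\varepsilon\in(0,1]$ with
$$(1+\varepsilon)^r\big(r\varepsilon+\vartheta^{1+1/r}\big)\le G. \tag{7}$$
Let $d$ be large, $D=\lfloor\log_2d\rfloor$, and $a_j=\vartheta^{1-j/r}$ for $0\le j\le r$. Thus $\vartheta=a_0<\dots<a_r=1$.

**Step 1: the problem.** Define three sets of vectors in $\mathbb R^d$, all of $\ell_1$-norm one:

- $\mathcal U=\{\pm e_1,\dots,\pm e_d\}$;
- $\mathcal W$, the vectors with exactly $D$ non-zero entries, each equal to $\pm1/D$;
- $\mathcal D=\{\pm1/d\}^d$.

States are tuples $s=(\xi^1,\dots,\xi^r)$ of two types.

- An *ordinary state of level* $j\in\{0,\dots,r\}$ lies in $\mathcal W^j\times\mathcal U^{r-j}$ and has $\phi(s)=a_j\,\xi^1\otimes\dots\otimes\xi^r$.
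- A *rare state of level* $j\in\{1,\dots,r\}$ lies in $\mathcal D^j\times\mathcal U^{r-j}$ and has $\phi(s)=(a_j/\vartheta)\,\xi^1\otimes\dots\otimes\xi^r$.

Let $F$ be spanned by the constant and the coordinates of $\phi$, so that $k=d^r+1$. The distribution $\mu$ spreads mass $2^{-d}$ uniformly over the rare states. It divides the remaining mass equally among the $r+1$ ordinary levels, uniformly within each.

The feature vectors of level $0$ are $\pm\vartheta$ times the coordinate tensors. Hence, if $|u|_{\max}$ is the largest absolute entry of a tensor $u$,
$$\vartheta\,|u|_{\max}\le\|c+u\cdot\phi\|_\infty\qquad\text{for every constant }c. \tag{8}$$

**Step 2: the problem is learnable.** Let $\varphi=u\cdot\phi$ be non-zero, with maximum $Y$. Negating $\xi^1$ preserves $\mu$ and negates $\varphi$, so $\operatorname{osc}\varphi=2Y$. We claim that there is a set $E$ with
$$\mu(E)\ge\delta_0:=\frac{(2d)^{-r}}{2(r+1)}\qquad\text{and}\qquad\mathbb E_\mu[\varphi\mid E]\ge\vartheta Y .$$

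If the maximum is attained at an ordinary state, then $Y\le|u|_{\max}$, and a single state of level $0$ will do.

Otherwise it is attained at a rare state $(c^1,\dots,c^r)$ of some level $j$. Let $E$ consist of the ordinary states of level $j$ in which $\xi^t$ agrees in sign with $c^t$ on its support for $t\le j$, and $\xi^t=c^t$ for $t>j$. Since $2^{-D}\ge1/d$, we have $\mu(E)\ge\delta_0$. Given $E$, the $\xi^t$ are independent with means $c^t$. The conditional mean of $\varphi$ is therefore $\vartheta Y$, which proves the claim.

Fix $\theta'\in(\theta,\vartheta)$. As $\varphi\le Y$, the claim gives $\mu[\varphi\ge\theta'Y]\ge(\vartheta-\theta')\delta_0$. By symmetry the same bound holds for $\mu[\varphi\le-\theta'Y]$. So the problem is $(\theta',\Omega(1/k))$-flat. Choose $r'$ with $\theta<(\theta')^{1+1/r'}$. Proposition 6.5, with $r'$ stages, shows that the problem is $k^{O(1)}$-learnable at discount $\theta$.

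**Step 3: functions that tests cannot see.** Let $v^1,\dots,v^r$ be independent and uniform in $\{\pm1\}^d$, and take $h$ and $q$ from Lemma A.2. At an ordinary state of level $j$, define $m_t=v^t\cdot\xi^t$ and
$$h_t=\begin{cases}h\big((v_i^t\operatorname{sign}\xi_i^t)_{i\in\operatorname{supp}\xi^t}\big),&t\le j,\\ 0,&t>j,\end{cases}\qquad g_t=m_t-h_t ,$$
where the support is listed in increasing order. Then $|h_t|\le1+\varepsilon$. Also $|g_t|\le\varepsilon$ for $t\le j$, and $|g_t|=1$ for $t>j$. Set $h_t=0$ on rare states.

For every function $f$ that does not depend on $v^t$, we claim that
$$\mathbb E_{v^t}\langle f,h_t\rangle_\mu^2\le\Lambda\|f\|_\mu^2,\qquad\Lambda:=4(D/d)^{q+1}=k^{-\Omega(\log k)}. \tag{9}$$
This is the orthogonality argument behind statistical query bounds for parities [BFJ+94] and the pattern matrix method [She11].

To prove it, expand $h_t=\sum_{T\subseteq[d]}\big(\prod_{i\in T}v_i^t\big)\chi_T$. The function $\chi_T$ vanishes except at ordinary states of level at least $t$ with $T\subseteq\operatorname{supp}\xi^t$. There it equals $\prod_{i\in T}\operatorname{sign}\xi^t_i$ times a Fourier coefficient of $h$ of order $|T|$, determined by $T$ and the support.

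Given the level and the support, the signs are uniform, so the $\chi_T$ are orthogonal in $L^2(\mu)$. They vanish for $|T|\le q$. For other $T$, the Fourier coefficients are bounded by $2$, so $\|\chi_T\|_\mu^2\le4(D/d)^{|T|}\le\Lambda$. The left side of (9) equals $\sum_T\langle f,\chi_T\rangle_\mu^2$, and Bessel's inequality proves the claim.

**Step 4: the environments.** At an ordinary state $s$ of level $j$, put
$$y_t(s)=\frac{a_j}{G}\,h_1\cdots h_{t-1}\,g_t\ \ \frac{v^1}{d}\otimes\dots\otimes\frac{v^t}{d}\otimes\xi^{t+1}\otimes\dots\otimes\xi^r .$$
Set $y_t=0$ on rare states, and let $y=\sum_{t=1}^ry_t$.

We show that $y(s)$ lies in the convex hull $C$ of the rare feature vectors. This hull is symmetric about zero. Each $\xi^i$ is a convex combination of elements of $\mathcal U$, so $a_t/\vartheta$ times the tensor in $y_t(s)$ belongs to $C$. It therefore suffices to check that
$$\sum_{t=1}^r\frac{\vartheta a_j}{a_t}\,|h_1\cdots h_{t-1}g_t|\le G .$$
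Each term with $t\le j$ is at most $(1+\varepsilon)^r\varepsilon$. The term $t=j+1$, if present, is at most $(1+\varepsilon)^r\vartheta^{1+1/r}$. Later terms vanish because $h_{j+1}=0$. The inequality now follows from (7).

Send each ordinary state $s$ to a random rare state with mean feature vector $y(s)$, and make the rare states absorbing. Then $P^2=P$, so $\tilde P=P$. Let
$$V^\pm=\pm\tfrac\vartheta2\,(v^1\otimes\dots\otimes v^r)\cdot\phi .$$
We have $\|V^\pm\|_\infty=1/2$, with the norm attained at the rare state $(v^1/d,\dots,v^r/d)$. The deterministic rewards $V^\pm-\gamma PV^\pm$ lie in $[-1,1]$ and define two environments with value functions $V^\pm\in F$. By (1) and (5),
$$R^{(\lambda)}=V^\pm-GPV^\pm=\pm\tfrac\vartheta2\,a_j\,h_1\cdots h_r \tag{10}$$
on ordinary states of level $j$. On rare states, $|R^{(\lambda)}|\le1$.

**Step 5: the answers.** Write $\mathbf 1_{\rm rare}$ for the indicator of the rare states. For a test $\psi$ in stage $t$, define the *reference answer*
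$$\hat b_\psi=0,\qquad\hat B_\psi(c+u\cdot\phi)=\Big\langle\psi,\ c+u\cdot\Big(\mathbf 1_{\rm rare}\,\phi+\sum_{i\le t}y_i\Big)\Big\rangle_\mu .$$
The true $B_\psi$ is given by the same formula with the sum over all $i\le r$.

The reference answers in stage $t$ involve only $v^1,\dots,v^t$, and they do not involve the sign $\pm$. Run the algorithm on them. Its tests in stage $t$ are then determined by its random seed and $v^1,\dots,v^{t-1}$.

Fix such a test $\psi\neq0$, and condition on the seed and on all $v^i$ with $i\ne t$. For $i>t$, each coordinate of $y_i$ has the form $\sigma fh_t$. Here $\sigma$ is an entry of $v^t$ that does not depend on the state, and $f$ does not depend on $v^t$ and satisfies $|f|\le2^r/G$. Applying (9) to $\psi f$, summing over coordinates and over $i>t$, and using (8), we obtain
$$\mathbb E\sup_{\varphi\in F,\ \|\varphi\|_\infty\le1}\frac{|\hat B_\psi(\varphi)-B_\psi(\varphi)|}{\|\psi\|_\mu}\le\frac{rk\,2^r}{\vartheta G}\sqrt\Lambda .$$
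The function (10) also contains the factor $h_t$. By (9), and by Cauchy–Schwarz on the rare states,
$$\mathbb E\,\frac{|b_\psi|}{\|\psi\|_\mu}\le2^r\sqrt\Lambda+2^{-d/2}.$$

Let $\kappa=k^{-\Omega(\log k)}$ be the sum of these two bounds. There are at most $rN$ tests. By Markov's inequality, with probability at least $1-rN^2\kappa$ all reference answers obey (3), for both signs.

In each environment, give the reference answer whenever it obeys (3), and the exact answer otherwise. On the event above, the algorithm returns the same function for both signs. That function cannot be at distance less than $1/2$ from both $V^+$ and $V^-$. Averaged over the $v^t$, the two success probabilities thus sum to at most $1+rN^2\kappa$. Success requires a sum of at least $4/3$, so
$$N\ge(3r\kappa)^{-1/2}=k^{\Omega(\log k)}. \qquad∎$$

### Theorem 5.1(3) Proof

Let $\delta=1/(8n)$ and $\nu=\lceil8\ln(1/\delta)/(\theta-G)\rceil$. Let $\Psi\subseteq L^2(\mu)$ be the span of all products of $\nu$ elements of $F$. It contains the constants and has dimension $J\le k^\nu$. With $\Pi$ the projection onto $\Psi$, put $E(e)=\|\Pi(I-G\tilde P)e\|_\mu$.

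Suppose first that $e\in F$ has minimum $0$ and maximum $1$. By Lemma 6.1 there is an $a$ as in Definition 2.2, and necessarily $0\le a\le1-\theta$. Let $p^+$ and $p^-$ be the probability densities proportional to $(1+e)^\nu$ and $(2-e)^\nu$. Both lie in $\Psi$ and are at most $2^\nu$. Since $L^p(\mu)$ norms increase with $p$,
$$\langle p^+,1+e\rangle_\mu\ge\|1+e\|_{L^\nu(\mu)}\ge(1+a+\theta)\delta^{1/\nu}\ge1+a+\theta-\frac{2\ln(1/\delta)}{\nu}.$$
Similarly, $\langle p^-,2-e\rangle_\mu\ge2-a-2\ln(1/\delta)/\nu$. Adding the two bounds gives $\langle p^+-p^-,e\rangle_\mu\ge(\theta+G)/2$, and therefore
$$\langle p^+-p^-,(I-G\tilde P)e\rangle_\mu\ge(\theta-G)/2 .$$
The test $p^+-p^-$ has mean zero and norm at most $2^\nu$. By shifting and scaling, $\operatorname{osc}e\le2^{\nu+1}E(e)/(\theta-G)$ for every $e\in F$. Applying (6) with $\alpha=A_{\mathbf 1}$ and $\alpha'=B_{\mathbf 1}$ gives $\|e\|_\infty\le C_0\,2^\nu E(e)$, where $C_0$ depends only on $\theta$ and $G$.

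Use an orthonormal basis of $\Psi$ as tests, and let $\hat V$ be a least-squares solution of the estimated equations (2). By (3), the residual vector of $V$ has Euclidean norm at most $\sqrt J(1+H)/N$, and so does that of $\hat V$. For $e=\hat V-V$, another use of (3) gives
$$E(e)\le\sqrt J\,\big(2(1+H)+\|e\|_\infty\big)/N .$$
Thus $\|e\|_\infty<1/2$ when $N$ is a sufficiently large constant multiple of $(2k)^\nu$. ∎

### Theorem 5.4 Proof

(1) Take the first-stage tests of the chain algorithm with $\delta=1/(8n)$, and put $e=\varphi-V$. By (1) and Cauchy–Schwarz, each test satisfies
$$|A_\psi(e)-GB_\psi(e)|\le4\sqrt n\operatorname{PBE}(\varphi).$$
Apply Lemma A.1 with $r=1$, $\ell_1=B_\psi$, $\alpha=A_{\mathbf 1}$ and $\alpha'=B_{\mathbf 1}$. In this case $K=3/((\theta^2-G)(1-G))$.

(2) In the environments of Step 4 with $r=1$, equations (9) and (10) give $\mathbb E\,b_\psi^2\le2(\Lambda+2^{-d})\|\psi\|_\mu^2$ for each fixed test. Sum over the tests and choose a $v^1$ for which the sum is at most its mean. ∎

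### Theorem 5.5 Proof

Use the construction for Theorem 5.1(2) with $r=1$ and $G=\gamma$, and write $v=v^1$. Decrease $\varepsilon$ so that also
$$\frac{\varepsilon}{\gamma\vartheta}+\frac{\vartheta(1+\varepsilon)}{2}\le1 .$$
This does not change the problem. Keep the transitions and rewards at the rare states and at level $0$. By (10), the reward at level $0$ is zero for both signs.

At an ordinary state $s$ of level $1$, draw a reward $\rho\in\{\pm1\}$ and a level-$0$ successor $u\in\mathcal U$ with joint probability
$$\frac1{4d}\Big(1+\frac{g_1(s)\,(v\cdot u)}{\gamma\vartheta}\pm\frac\vartheta2\,\rho\,h_1(s)\Big).$$
These numbers are non-negative and sum to one. The mean reward is $\pm\frac\vartheta2h_1$, and the mean of $v\cdot\phi(s')$ is $g_1/\gamma$. Since $m_1=g_1+h_1$, the value functions are again $V^\pm$.

Given a statistic $f$, let $\bar f(s)$ be the uniform average of $\rho f(s,\rho,u)$ over $\rho$ and $u$. It is bounded by one and does not depend on $v$. The expectations of $f$ in the two environments differ by at most $\vartheta|\langle\bar f,h_1\rangle_\mu|+2^{1-d}$. By (9), the mean of this bound over $v$ is at most $\kappa'=\sqrt\Lambda+2^{1-d}$.

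With probability at least $1-N^2\kappa'$, all $N$ differences are at most $1/N$. The exact expectations in one environment are then valid answers in both. As in Step 5, success requires $N\ge(3\kappa')^{-1/2}=k^{\Omega(\log k)}$. ∎

## Appendix C. List of Notation

| Symbol | Meaning |
|---|---|
| $F$, $k$ | Span of the features, and its dimension |
| $\mu$ | Sampling distribution |
| $\gamma$, $H$ | Discount used by the natural algorithm, and $1/(1-\gamma)$ |
| $G$, $\tilde P$, $R^{(\lambda)}$ | Discount, Markov operator and reward of the $TD(\lambda)$ equation |
| $\theta$, $n$ | Discount and sample size at which some estimator learns |
| $\delta$ | Mass in the definition of flatness |
| $A_\psi$, $B_\psi$, $b_\psi$ | Coefficients of the equation for the test $\psi$ |
| $r$, $N$ | Number of stages and size of a natural algorithm |
| $M$ | Number of anchors |
| $K$ | Error amplification of the chain algorithm |

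## References

[AHKJ26] P. Amortila, A. Huang, A. Krishnamurthy and N. Jiang. A Unifying View of Coverage in Linear Off-Policy Evaluation. arXiv:2601.19030, 2026.

[AJX20] P. Amortila, N. Jiang and T. Xie. A Variant of the Wang–Foster–Kakade Lower Bound for the Discounted Setting. arXiv:2011.01075, 2020.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis Dimension. *Journal of the ACM*, 36, 1989.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis. *STOC*, 1994.

[FLL19] Y. Feng, L. Li and Q. Liu. A Kernel Loss for Solving the Bellman Equation. *NeurIPS*, 2019.

[HW87] D. Haussler and E. Welzl. ε-Nets and Simplex Range Queries. *Discrete & Computational Geometry*, 2, 1987.

[HYM19] M. Hutter, S. Yang-Zhao and S. J. Majeed. Conditions on Features for Temporal Difference-Like Methods to Converge. *IJCAI*, 2019. arXiv:1905.11702.

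[JPR24] E. Johnson, C. Pike-Burke and P. Rebeschini. Sample-Efficiency in Multi-Batch Reinforcement Learning: The Need for Dimension-Dependent Adaptivity. *ICLR*, 2024.

[Kea98] M. Kearns. Efficient Noise-Tolerant Learning from Statistical Queries. *Journal of the ACM*, 45, 1998.

[LJ26] X. Li and N. Jiang. Q-MMR: Off-Policy Evaluation via Recursive Reweighting and Moment Matching. arXiv:2605.06474, 2026.

[Nas19] M. Naszódi. Approximating a Convex Body by a Polytope Using the Epsilon-Net Theorem. *Discrete & Computational Geometry*, 61, 2019.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[PKBK22] J. C. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A Complete Characterization of Linear Estimators for Offline Policy Evaluation. arXiv:2203.04236, 2022.

[PWW22] A. Patterson, A. White and M. White. A Generalized Projected Bellman Error for Off-Policy Value Estimation in Reinforcement Learning. *JMLR*, 23, 2022.

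[Sch10] B. Scherrer. Should One Compute the Temporal Difference Fix Point or Minimize the Bellman Residual? The Unified Oblique Projection View. *ICML*, 2010.

[She11] A. A. Sherstov. The Pattern Matrix Method. *SIAM Journal on Computing*, 40, 2011.

[SMP+09] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora. Fast Gradient-Descent Methods for Temporal-Difference Learning with Linear Function Approximation. *ICML*, 2009.

[SS20] R. Shariff and C. Szepesvári. Efficient Planning in Large MDPs with Weak Linear Function Approximation. *NeurIPS*, 2020.

[TVR96] J. N. Tsitsiklis and B. Van Roy. Feature-Based Methods for Large Scale Dynamic Programming. *Machine Learning*, 22, 1996.

[TVR97] J. N. Tsitsiklis and B. Van Roy. An Analysis of Temporal-Difference Learning with Function Approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[WFK21] R. Wang, D. P. Foster and S. M. Kakade. What Are the Statistical Limits of Offline RL with Linear Function Approximation? *ICLR*, 2021.

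[XJ21] T. Xie and N. Jiang. Batch Value-Function Approximation with Only Realizability. *ICML*, 2021.

[Zan21] A. Zanette. Exponential Lower Bounds for Batch Reinforcement Learning: Batch RL Can Be Exponentially Harder than Online RL. *ICML*, 2021.

[ZLKB19] A. Zanette, A. Lazaric, M. J. Kochenderfer and E. Brunskill. Limiting Extrapolation in Linear Approximate Value Iteration. *NeurIPS*, 2019.

[ZW22] A. Zanette and M. J. Wainwright. Bellman Residual Orthogonalization for Offline Reinforcement Learning. *NeurIPS*, 2022.
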